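\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}[ass]{Theorem}
\newtheorem{pro}[ass]{Proposition}
\newtheorem{cor}[ass]{Corollary}
\newtheorem{lma}[ass]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[ass]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\He}{\operatorname{Herm}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\tod}{\xrightarrow{\mathcal{D}}}

\begin{document}
\title{Exact rates and limiting distributions for unmixing complex-valued long-range dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
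\maketitle

\begin{abstract}
\noindent
We study the unmixing estimator that simultaneously diagonalizes the covariance matrix and one autocovariance matrix, when the complex-valued latent components are subordinated to a long-range dependent Gaussian process. The existing limit theorem, due to Lietz\'en, Viitasaari and Ilmonen, requires all real and imaginary parts to be independent and imposes two inequalities on the Hermite ranks and the Hurst indices. Its limit vanishes off the diagonal. We remove both inequalities and find the joint limit of all the entries, each at its own rate. Under a mild regularity condition, we also allow the components to be dependent. We show that every entry that does not converge faster than $\sqrt T$ has an exact rate and a limit without atoms. At power rates below $\sqrt T$, the limits are weighted homogeneous polynomials in a finite vector of Hermite-type variables, and every such polynomial occurs.
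\end{abstract}

\section{Introduction}

Many multivariate time series are well described as linear mixtures of uncorrelated latent processes. Recovering these processes is known as blind source separation, see \cite{comon2010}. In signal processing the observations are often complex-valued. In finance, the latent processes tend to have long memory, and they may be uncorrelated without being independent, for example when they share a volatility factor. An asymptotic theory for unmixing should cover these features.

A classical unmixing estimator is AMUSE, introduced in \cite{tong1990}. Its asymptotic normality for real-valued short-range dependent processes was studied in \cite{miettinen2012}. \cite{lvi}, from here on LVI, treated complex-valued Gaussian subordinated processes. We use the numbering of their arXiv version. They prove asymptotic normality under summable covariances (Theorem 4.9) and a non-central limit theorem under long-range dependence (Theorem 4.16). To our knowledge, the latter is still the best available result on the limiting distribution under long memory.

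That theorem has three limitations. First, it imposes two inequalities on the Hermite ranks and the Hurst indices, and LVI leave the remaining cases open. The inequalities already exclude complex fractional Gaussian noises with identically distributed real and imaginary parts. Second, its limit is a diagonal matrix. It describes the error in the scales of the recovered components, but it gives neither a rate nor a nonzero limit for the off-diagonal entries, which measure how well the components are separated. Third, the real and imaginary parts are driven by mutually independent scalar Gaussian processes. LVI remark that negligible cross-covariances could be allowed.

In this paper, we remove all three limitations. For independent components, Theorem \ref{thm:ind} gives the rate and the limit of every entry in closed form, for all Hermite ranks and Hurst indices, including the boundary cases. It contains Theorem 4.16 of LVI, and its off-diagonal part needs only second moments. Our main result, Theorem \ref{thm:main}, covers dependent components driven by a multivariate Gaussian process with several memory parameters. There, the first-order expansion used in the earlier work can fail entrywise, and terms of any order can dominate. We determine the rate and the limit of every smooth function of the estimator, and we prove that the dominating terms never cancel. Theorem \ref{thm:converse} is a converse. It shows that our description of the limits at power rates below $\sqrt T$ cannot be narrowed.

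We build on the limit theory of \cite{dm1979}, \cite{taqqu1979} and \cite{bm1983}, and on its extensions to vectors in \cite{arcones1994} and \cite{duker2020}. Joint central and non-central limits for one scalar Gaussian process are due to \cite{bt2013} and \cite{nnp2016}. The weights that we attach to Hermite terms correspond to the effective exponents of \cite{drz2026}, who treat non-central limits for independent coordinates. Expansions of estimators up to a $\sqrt T$-normal remainder appear in \cite{ks1997}, and the effect of the sample mean on autocovariances is described in \cite{hosking1996}. We need a version of this theory with correlated coordinates and all regimes at once, which we prove by standard tools. The new probabilistic ingredient is that the limiting Hermite-type variables of all orders satisfy no polynomial relation. For the related absolute continuity of a single Hermite process at several time points, see \cite{lnnt2025}.

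Section \ref{sec:gauss} collects the results on Gaussian processes, and Section \ref{sec:model} describes the model and the estimator. The limit theorems are in Section \ref{sec:asymp}, followed by examples in Section \ref{sec:ex}. The proofs are gathered in Appendix \ref{app}.

\section{Gaussian processes with several memory parameters}
\label{sec:gauss}

We write $z^*$ for the complex conjugate, $B^\Hh$ for the conjugate transpose, and $\He B=(B+B^\Hh)/2$. A bar always denotes a time average, $\overline U=T^{-1}\sum_{t=1}^TU_t$. For centered jointly Gaussian real variables, the Wick product $\wick{Y_1\cdots Y_q}$ is the projection of $Y_1\cdots Y_q$ onto the $q$th Wiener chaos, see \cite{janson1997}. Wick products of different degrees are orthogonal, and
\begin{equation}\label{eq:wick}
\E\big[\wick{Y_1\cdots Y_q}\ \wick{Y_1'\cdots Y_q'}\big]=\sum_{\pi}\prod_{i=1}^q\E[Y_iY'_{\pi(i)}],
\end{equation}
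where $\pi$ runs over the permutations of $\{1,\dots,q\}$.

Let $(\eta_t)_{t\in\mathbb Z}$ be a centered stationary $\R^\ell$-valued Gaussian process, with $r_{ab}(t)=\E[\eta_0^{(a)}\eta_t^{(b)}]$. We write $\eta_t=(\xi_t,\zeta_t)$, where $\xi_t$ consists of the first $p\ge0$ coordinates. These will be the long-range dependent ones. Each coordinate has an exponent $D_a\in(0,1]$, corresponding to the Hurst index $1-D_a/2$, and $D_a=1$ for $a>p$. Set $D_{ab}=(D_a+D_b)/2$. We call the pair $(a,b)$ \emph{long} if $D_{ab}<1$ or if $a,b\le p$.

A multi-index $\alpha\in\{0,1,\dots\}^p$ has the degree $|\alpha|=\sum_a\alpha_a$ and the \emph{weight} $[\alpha]=\sum_a\alpha_aD_a$. We set
\[
\cA=\{\alpha:0<[\alpha]\le1\},\qquad
\rho_\theta=\begin{cases}T^{\theta/2},&0<\theta<1,\\ \sqrt{T/\log T},&\theta=1,\\ \sqrt T,&1<\theta\le\infty.\end{cases}
\]
The set $\cA$ is finite. A sequence $a_1,\dots,a_q\le p$ \emph{lists} $\alpha$ if each $a$ occurs in it $\alpha_a$ times.

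\begin{ass}\label{ass:driver}
\begin{itemize}
\item[(i)] For every long pair, $c_{ab}=\lim_{t\to+\infty}t^{D_{ab}}r_{ab}(t)$ exists in $\R$. For every other pair, $\sum_{t\in\mathbb Z}|r_{ab}(t)|<\infty$.
\item[(ii)] The matrices $(c_{ab}+c_{ba})_{D_a=D_b=\theta}$, $\theta<1$, and $V=(c_{\alpha\beta}+c_{\beta\alpha})_{[\alpha]=[\beta]=1}$ are positive definite or empty. Here $c_{\alpha\beta}=\sum_\pi\prod_ic_{a_ib_{\pi(i)}}$ if $a_1,\dots,a_q$ lists $\alpha$ and $b_1,\dots,b_q$ lists $\beta$, and $c_{\alpha\beta}=0$ if $|\alpha|\ne|\beta|$.
\end{itemize}
\end{ass}

Both settings of LVI are included. Summable covariances correspond to $p=0$. For independent coordinates with $c_{aa}>0$, the matrices in (ii) are diagonal with positive entries. If the exponents $D_1,\dots,D_p$ are distinct and no weight equals one, then (ii) only says that $c_{aa}>0$ for $a\le p$.

We next define the limiting variables. For $D_{ab}<1$, let $K_{ab}(u)=c_{ab}u^{-D_{ab}}$ if $u>0$, and $K_{ab}(u)=c_{ba}|u|^{-D_{ab}}$ if $u<0$. Let $X=(X^{(a)}(\phi))$ be a centered Gaussian family, indexed by the $a$ with $D_a<1$ and by compactly supported real step functions $\phi$, such that
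\[
\E[X^{(a)}(\phi)X^{(b)}(\phi')]=\iint\phi(s)\phi'(t)K_{ab}(t-s)\,ds\,dt.
\]
For $0<[\alpha]<1$, let $Z_\alpha$ be the $L^2$-limit, as $n\to\infty$, of
\[
Z_{\alpha,n}=\frac1n\sum_{i=1}^n\wick{\prod_a\big(nX^{(a)}(1_{((i-1)/n,\,i/n]})\big)^{\alpha_a}}.
\]
The existence of $X$ and of $Z_\alpha$ is shown in the appendix. Informally, $Z_\alpha=\int_0^1\wick{X(s)^\alpha}\,ds$. For $p=1$, it is a multiple of a Hermite variable of order $\alpha$. Finally, let $(Z_\alpha)_{[\alpha]=1}$ be centered Gaussian with covariance matrix $V$, independent of $X$, and set $Z=(Z_\alpha)_{\alpha\in\cA}$.

\begin{dfn}
A \emph{Wick monomial} is a process $U_t=\wick{\eta^{(a_1)}_{t+h_1}\cdots\eta^{(a_q)}_{t+h_q}}$, $q\ge1$. Its weight is $\sum_iD_{a_i}$. It is \emph{slow of type $\alpha$} if $a_1,\dots,a_q$ lists some $\alpha\in\cA$, and \emph{fast} otherwise. A centered square-integrable process $R_t=R(\eta_t,\dots,\eta_{t+h})$ is \emph{fast} if each of its chaos components is a linear combination of fast Wick monomials.
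\end{dfn}

Thus, a fast Wick monomial either has weight above one or is a single coordinate of $\zeta$.

\begin{pro}\label{pro:joint}
Let Assumption \ref{ass:driver}(i) hold. Jointly, for any finite collection of slow Wick monomials $U$, of respective types $\alpha$, and of real-valued fast processes $R$,
\[
\rho_{[\alpha]}\overline U\tod Z_\alpha,\qquad \sqrt T\,\overline R\tod N[R].
\]
The variables $N[R]$ are centered and jointly Gaussian with $X$, and $(X,N[\cdot])$ is independent of $(Z_\alpha)_{[\alpha]=1}$. Moreover,
\begin{align*}
\E\big[N[R]N[R']\big]&=\sum_{t\in\mathbb Z}\E[R_0R'_t],\\
\E\big[X^{(b)}(\phi)N[R]\big]&=\sum_{a>p}\sum_hu_{a,h}\int_\R\int_0^1\phi(s)K_{ba}(t-s)\,dt\,ds,
\end{align*}
where the first series converges absolutely, and $\sum_{a>p}\sum_hu_{a,h}\eta^{(a)}_{t+h}$ is the first chaos component of $R_t$.
\end{pro}

We extend $N[\cdot]$ to complex- and matrix-valued processes by linearity. The next result is the reason why our rates are exact.

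\begin{pro}\label{pro:alg}
Let Assumption \ref{ass:driver} hold. Let $P$ be a non-constant complex polynomial in the variables $w_\alpha$, $0<[\alpha]<1$, and let $m$ be its degree when $w_\alpha$ is given the degree $|\alpha|$. Then the $m$th chaos component of $P(Z)$ is nonzero. Furthermore, $Z$ has a density on $\R^\cA$.
\end{pro}

Condition (ii) is necessary for the density, since each of its matrices is a positive multiple of the covariance matrix of a subvector of $Z$.

The coefficients of the slow terms can be read off by shifting $\xi$, as for the power rank of \cite{hh1997}.

\begin{lma}\label{lma:shift}
Let Assumption \ref{ass:driver} hold and let $\E|F(\eta_0)|^2<\infty$. Then $\E F(\xi_0+y,\zeta_0)=\sum_\alpha F_\alpha y^\alpha$ is analytic in $y\in\R^p$. In any expansion of $F(\eta_0)$ in Wick products of the coordinates of $\eta_0$, the coefficient of $\wick{\xi_0^\alpha}$ is $F_\alpha$. In particular, $F(\eta_t)-F_0-\sum_{\alpha\in\cA}F_\alpha\wick{\xi_t^\alpha}$ is fast.
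\end{lma}

\section{The mixing model and the unmixing estimator}
\label{sec:model}

\begin{dfn}\label{def:model}
The $\C^d$-valued process $x_t$ follows the \emph{subordinated mixing model} if
\[
x_t=Az_t+\mu,\qquad z_t=f(\eta_t),
\]
where $A\in\C^{d\times d}$ is nonsingular, $\mu\in\C^d$, $f:\R^\ell\to\C^d$ is measurable, $\eta$ satisfies Assumption \ref{ass:driver} and, for a fixed lag $\tau\ge1$,
\[
\E z_t=0,\qquad S_0:=\E[z_tz_t^\Hh]=I_d,\qquad S_\tau:=\He\E[z_tz_{t+\tau}^\Hh]=\Lambda,
\]
with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1>\dots>\lambda_d$.
\end{dfn}

This model is assumed from now on. For $s\in\{0,\tau\}$, let
\[
\hat S_s[x]=\frac1{T-s}\He\sum_{t=1}^{T-s}(x_t-\overline x)(x_{t+s}-\overline x)^\Hh.
\]
Using the divisor $T-1$ for $s=0$, as LVI do, changes nothing below. An \emph{unmixing estimator} is a matrix $\hat\Gamma$ such that $\hat\Gamma\hat S_0[x]\hat\Gamma^\Hh=I_d$ and $\hat\Gamma\hat S_\tau[x]\hat\Gamma^\Hh$ is diagonal with nonincreasing entries. The phases of its rows are not identifiable. We therefore study
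\[
\hat G=\hat J\hat\Gamma A,
\]
where $\hat J$ is a diagonal unitary matrix that makes the diagonal of $\hat G$ nonnegative. Write $\hat S_s=\hat S_s[z]$. Since $\hat S_s[x]=A\hat S_sA^\Hh$, the matrix $\hat G$ is an unmixing estimator for $z$. Quantities that are defined only with probability tending to one are given arbitrary values on the remaining event.

\begin{lma}\label{lma:map}
For Hermitian pairs $(B_0,B_\tau)$ near $(I_d,\Lambda)$, there is a unique $G=\cG(B_0,B_\tau)$ with nonnegative diagonal such that $GB_0G^\Hh=I_d$ and $GB_\tau G^\Hh$ is diagonal with nonincreasing entries. The map $\cG$ is real analytic, and its derivative $\cL$ at $(I_d,\Lambda)$ is
\[
\cL(E_0,E_\tau)_{jj}=-\frac12[E_0]_{jj},\qquad
\cL(E_0,E_\tau)_{jk}=\frac{\lambda_j[E_0]_{jk}-[E_\tau]_{jk}}{\lambda_k-\lambda_j},\quad j\ne k.
\]
Furthermore, $\hat S_s\to S_s$ in probability, $\hat G=\cG(\hat S_0,\hat S_\tau)$ with probability tending to one, and
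\begin{equation}\label{eq:S}
\hat S_s=\frac1T\sum_{t=1}^T\He(z_tz_{t+s}^\Hh)-\overline z\,\overline z^\Hh+\Op(1/T).
\end{equation}
\end{lma}

The linearization $\cL$ is the one found in \cite{miettinen2012} and in LVI. We denote the associated influence process by
\[
\Psi_t=\cL\big(z_tz_t^\Hh-I_d,\ \He(z_tz_{t+\tau}^\Hh)-\Lambda\big).
\]

\section{Asymptotic properties of the estimator}
\label{sec:asymp}

\subsection{Limiting distributions under dependent components}

\begin{ass}\label{ass:reg}
We have $\E|z_0|^4<\infty$, and there is $\delta>0$ such that, for every long pair, $r_{ab}(t+1)-r_{ab}(t)=\mathcal O(t^{-1-\delta})$ as $t\to+\infty$.
\end{ass}

The increment condition holds, for example, for multivariate fractional Gaussian noise with Hurst indices above $1/2$, and it is void for $p=0$. We show in the appendix that, under this condition, the enlarged process
\[
\tilde\eta_t=(\xi_t,\tilde\zeta_t),\qquad\tilde\zeta_t=(\zeta_t,\ \zeta_{t+\tau},\ \xi_{t+\tau}-\xi_t),
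\]
also satisfies Assumption \ref{ass:driver}. Lemma \ref{lma:shift}, applied to $\tilde\eta$, then gives the expansions
\begin{align*}
\E f(\xi_0+y,\zeta_0)&=\sum_\alpha m_\alpha y^\alpha,\\
\He\E\big[f(\xi_0+y,\zeta_0)f(\xi_s+y,\zeta_s)^\Hh\big]&=\sum_\alpha M_{s,\alpha}y^\alpha,\qquad s\in\{0,\tau\}.
\end{align*}
Set $L_\alpha=\cL(M_{0,\alpha},M_{\tau,\alpha})$ and $W_t=(\wick{\xi_t^\alpha})_{\alpha\in\cA}$. By the same lemma, the process $R_t=\Psi_t-\sum_{\alpha\in\cA}L_\alpha\wick{\xi_t^\alpha}$ is fast with respect to $\tilde\eta$. We set $N=N[R]$. Thus, $\operatorname{vec}N$ is a centered complex Gaussian vector, with covariance matrix $\sum_t\E[\operatorname{vec}R_0(\operatorname{vec}R_t)^\Hh]$ and relation matrix $\sum_t\E[\operatorname{vec}R_0(\operatorname{vec}R_t)^\top]$. If $\xi$ and $\zeta$ are independent, then so are $Z$ and $N$.

For $w\in\R^\cA$ near zero, define the deterministic analytic functions
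\begin{gather*}
m(w)=\sum_{\alpha\in\cA}m_\alpha w_\alpha,\qquad
S_s(w)=S_s+\sum_{\alpha\in\cA}M_{s,\alpha}w_\alpha-m(w)m(w)^\Hh,\\
G(w)=\cG(S_0(w),S_\tau(w)).
\end{gather*}
We give the monomial $\prod_\alpha w_\alpha^{n_\alpha}$ the weight $\sum_\alpha n_\alpha[\alpha]$.

Let $\Phi$ be a complex-valued $C^\infty$ function on a neighborhood of $I_d$ in $\C^{d\times d}\cong\R^{2d^2}$. The main examples are $\Phi(G)=G_{jk}$ and $\Phi(G)=[GA^{-1}]_{jk}$, which give the entries of $\hat G$ and of $\hat J\hat\Gamma$. Let $\theta\in(0,\infty]$ be the least weight of a non-constant term in the Taylor series of $\Phi(G(w))$ at zero. Let $P_\Phi$ be the sum of the terms of weight $\min(\theta,1)$, so that $P_\Phi=0$ if $\theta>1$, and let $P_\Phi^{\rm lin}$ be its linear part. We set
\begin{equation}\label{eq:cases}
(\rho_\Phi,\Upsilon_\Phi)=\begin{cases}
\big(T^{\theta/2},\ P_\Phi(Z)\big),&\theta<1,\\[2pt]
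\big(\sqrt{T/\log T},\ P_\Phi^{\rm lin}(Z)\big),&\theta=1\text{ and }P_\Phi^{\rm lin}\ne0,\\[2pt]
\big(\sqrt T,\ P_\Phi(Z)+\Phi'(I_d)N\big),&\text{otherwise}.
\end{cases}
\end{equation}
Only finitely many Taylor coefficients are needed to evaluate \eqref{eq:cases}.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:reg} hold.
\begin{itemize}
\item[(a)] We have $\sqrt T\big(\hat G-G(\overline W)\big)\tod N$, jointly with $(\rho_{[\alpha]}\overline W_\alpha)_{\alpha\in\cA}\tod Z$.
\item[(b)] Jointly, for any finite collection of functions $\Phi$,
\[
\rho_\Phi\big(\Phi(\hat G)-\Phi(I_d)\big)\tod\Upsilon_\Phi.
\]
\item[(c)] The limit $\Upsilon_\Phi$ has no atoms, unless both $P_\Phi=0$ and $\Phi'(I_d)N=0$ almost surely.
\end{itemize}
\end{thm}

By part (c), the rate $\rho_\Phi$ is exact except when the error is $o_p(T^{-1/2})$. We do not study finer rates in that degenerate case. For $p=0$, the theorem gives the asymptotic normality in Theorem 4.9 of LVI. If the whole matrix is scaled by one rate, the limit has a closed form.

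\begin{cor}\label{cor:one}
Let Assumption \ref{ass:reg} hold. Let $\theta$ be the smallest among the numbers $[\alpha]$ with $L_\alpha\ne0$ and the numbers $2[\alpha]$ with $m_\alpha\ne0$, where $\alpha\in\cA$. If $\theta<1$, then
\[
T^{\theta/2}(\hat G-I_d)\tod\sum_{[\alpha]=\theta}L_\alpha Z_\alpha-\cL(bb^\Hh,bb^\Hh),\qquad b=\sum_{[\alpha]=\theta/2}m_\alpha Z_\alpha,
\]
and the limit is almost surely nonzero.
\end{cor}

This limit is at most quadratic in $Z$. No such restriction holds for individual entries.

\begin{thm}\label{thm:converse}
Let $\xi$ satisfy Assumption \ref{ass:driver} with $\ell=p$, as well as the increment condition of Assumption \ref{ass:reg}, and let $\tau\ge1$. Let $P\ne0$ be a complex polynomial on $\R^\cA$ whose terms all have the same weight $\theta\in(0,1]$. Then there are $d$, $f$ and a process $\zeta$ independent of $\xi$, such that Definition \ref{def:model} and Assumption \ref{ass:reg} are satisfied and $P_\Phi=P$ for $\Phi(G)=G_{12}$. In particular, if $\theta<1$, then $T^{\theta/2}\hat G_{12}\tod P(Z)$.
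\end{thm}

Hence, for a given $\xi$ and $\theta<1$, the nonzero limits of $T^{\theta/2}\hat G_{12}$ in this class of models are exactly the variables $P(Z)$ with $P\ne0$ homogeneous of weight $\theta$.

\subsection{Explicit limits under independent components}

For independent components, Assumption \ref{ass:reg} is not needed.

\begin{ass}\label{ass:ind}
The coordinate processes of $\eta$ split into $d$ mutually independent groups, and the $j$th coordinate $f_j$ of $f$ depends only on the $j$th group.
\end{ass}

The real and imaginary parts of one component may be dependent. Let $\kappa_j$ be the least weight $[\alpha]$ of a term $y^\alpha$ that occurs in $\E f_j(\xi_0+y,\zeta_0)$, and let $g_j(y)$ be the sum of the terms of this weight. If there are no terms, set $\kappa_j=\infty$. When $\E|z_0^{(j)}|^4<\infty$, define $\tilde\kappa_j$ and $\tilde g_j$ in the same way from $\E|f_j(\xi_0+y,\zeta_0)|^2-1$. For a polynomial $g$, let $Z[g]$ be the result of replacing each $y^\alpha$ by $Z_\alpha$.

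For $j\ne k$, set $\rho_{jk}=\rho_{\kappa_j+\kappa_k}$ and
\[
\Upsilon_{jk}=\begin{cases}
\dfrac{1-\lambda_j}{\lambda_j-\lambda_k}\big(Z[g_jg_k^*]-Z[g_j]Z[g_k]^*\big),&\kappa_j+\kappa_k<1,\\[10pt]
\dfrac{1-\lambda_j}{\lambda_j-\lambda_k}\,Z[g_jg_k^*],&\kappa_j+\kappa_k=1,\\[10pt]
N[\Psi_{jk}],&\kappa_j+\kappa_k>1,
\end{cases}
\]
where $\Psi_{jk}$ is the $(j,k)$ entry of the process $\Psi$. On the diagonal, set $\rho_{jj}=\min(T^{\kappa_j},\rho_{\tilde\kappa_j})$ and
\[
\Upsilon_{jj}=\tfrac12\big|Z[g_j]\big|^2\,1\{\rho_{jj}=T^{\kappa_j}\}-\tfrac12\,\Xi_j\,1\{\rho_{jj}=\rho_{\tilde\kappa_j}\}.
\]
Here the indicators refer to large $T$. Moreover, $\Xi_j=Z[\tilde g_j]$ if $\tilde\kappa_j\le1$, and $\Xi_j=N[|z^{(j)}|^2-1]$ otherwise.

\begin{thm}\label{thm:ind}
Let Assumption \ref{ass:ind} hold. Then
\[
\rho_{jk}\,[\hat G-I_d]_{jk}\tod\Upsilon_{jk},
\]
jointly for all $j\ne k$ and for all $j=k$ with $\E|z_0^{(j)}|^4<\infty$. The limit $\Upsilon_{jk}$ has no atoms whenever $\rho_{jk}=o(\sqrt T)$. For $j\ne k$, the same is true at the rate $\sqrt T$ if $z^{(j)}$ and $z^{(k)}$ have spectral densities whose product is not almost everywhere zero.
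\end{thm}

Assumption 4.10 of LVI is the case of $2d$ independent scalar processes, one for each real and each imaginary part. In their notation,
\[
\kappa_j=\min_iq_{1,i}(2-2H_i),\qquad\tilde\kappa_j=\min_iq_{2,i}(2-2H_i),
\]
where $i$ runs over the long-range dependent indices in $\{j,j+d\}$. The two inequalities of their Assumption 4.13 imply that their rate satisfies $T^\gamma=\min_l\rho_{ll}=o(\rho_{jk})$ for all $j\ne k$. Scaling every entry by $T^\gamma$ then gives the diagonal limit of their Theorem 4.16, with one correction: the terms $C_{2,i}Z_{q_{2,i}}$ in the arXiv version should carry a minus sign. The sign can be checked from $d=1$, where $\hat G=\hat S_0^{-1/2}$.

\section{Examples}
\label{sec:ex}

First, let $z^{(j)}=(\xi^{(j)}+i\xi^{(j+d)})/\sqrt2$, where the $\xi^{(a)}$ are independent standard fractional Gaussian noises, and both parts of $z^{(j)}$ have the Hurst index $H_j$. Take $1>H_1>\dots>H_d>1/2$ and $\tau=1$, so that $\lambda_j=2^{2H_j-1}-1$. The first inequality of LVI fails, because the two parts of $z^{(1)}$ share their Hurst index. Here $\kappa_j=2-2H_j$ and $\tilde\kappa_j=2\kappa_j$. By Theorem \ref{thm:ind}, the entry $(j,k)$ converges at the rate
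\[
T^{2-H_j-H_k},\qquad\sqrt{T/\log T}\qquad\text{or}\qquad\sqrt T,
\]
according to whether $H_j+H_k$ is above, equal to or below $3/2$.

Second, let the components be independent, and let only the first one have long-range dependent driving coordinates. Then $\kappa_k=\infty$ for $k\ge2$, so all the off-diagonal entries are jointly asymptotically Gaussian at the rate $\sqrt T$. This holds however strong the memory is. When Theorem 4.16 of LVI applies, it gives only $o_p(T^{-\gamma})$ for these entries, and $\gamma$ can be arbitrarily close to zero.

Third, let $\xi$ be a single fractional Gaussian noise with exponent $D$, so that $Z_1$ is Gaussian. If $n\ge2$ and $nD<1$, the proof of Theorem \ref{thm:converse} gives a model with $d=n+1$ in which
\[
T^{nD/2}\hat G_{12}\tod Z_1^n.
\]
In this model, $[\hat S_0]_{12}$ and $[\hat S_\tau]_{12}$ are both $\Op(T^{-1/2})$, so the linearization predicts the wrong rate. For $nD=1$, we get $\sqrt T\hat G_{12}\tod Z_1^n+N_{12}$, with independent summands. The standard rate can thus come with a non-Gaussian limit.

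\appendix
\section{Appendix}
\label{app}

We use the following three known results.

\begin{itemize}
\item[(F1)] Consider vectors of multiple Wiener integrals of fixed orders $q_i$, with symmetric kernels $k_{i,T}$ and convergent covariance matrices. If the contractions satisfy $\|k_{i,T}\otimes_rk_{i,T}\|\to0$ for $1\le r<q_i$, then the vectors converge to the centered Gaussian law with the limiting covariance matrix. This is due to Nualart, Peccati and Tudor, see \citet[Theorems 5.2.7 and 6.2.3]{np2012}.
\item[(F2)] Let $Y,Y'$ be jointly Gaussian vectors with largest canonical correlation $\psi$. If $F(Y),F'(Y')\in L^2$ have no chaos components of order below $Q$, then $|\E[F(Y)F'(Y')]|\le\psi^Q\|F(Y)\|_2\|F'(Y')\|_2$. Indeed, conditional expectation acts on the $q$th chaos as the $q$th tensor power of a map of norm $\psi$. See \citet[Chapters 4 and 10]{janson1997}, and compare \citet[Lemma 1]{arcones1994}.
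\item[(F3)] A real random vector whose coordinates have finite chaos expansions has a density, unless some nonzero polynomial vanishes at it almost surely \citep[Theorem 3.1]{nnp2013}. In particular, a non-constant complex variable with a finite chaos expansion has no atoms.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{pro:joint}]
\emph{Step 1: weights below one.} Set $\eta_T^{a,h}(s)=T^{D_a/2}\eta^{(a)}_{\lceil Ts\rceil+h}$. If $D_{ab}<1$, then
\begin{equation}\label{eq:kernel}
\E[\eta_T^{a,h}(s)\,\eta_T^{b,h'}(t)]\to K_{ab}(t-s),\qquad s\ne t.
\end{equation}
Since $1+|\lceil Tt\rceil-\lceil Ts\rceil|\ge T|t-s|$, the left-hand side is bounded in modulus by $C|t-s|^{-D_{ab}}$. Thus, \eqref{eq:kernel} also holds in $L^r$ on bounded sets, for $1\le r<1/D_{ab}$. In particular, the covariances of $X_T^{(a)}(\phi)=\int\phi\,\eta_T^{a,0}$ converge to those prescribed for $X$. Hence $X$ exists.

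Let $a_1,\dots,a_q$ list $\alpha$, where $[\alpha]<1$. For an array $k=(k_{ij})_{i,j\le q}$ of functions on $[0,1]^2$, set $B(k)=\sum_\pi\iint\prod_ik_{i\pi(i)}$. Give $k_{ij}$ the $L^r$-norm with $r=[\alpha]/D_{a_ia_j}$. Along each permutation the reciprocals of these exponents sum to one, so $B$ is continuous by H\"older's inequality. Let $\Pi_n$ be averaging over the intervals $((i-1)/n,i/n]$, and let $\Pi_\infty$ be the identity. For $k_{ij}(s,t)=K_{a_ia_j}(t-s)$, set $B_{nm}=B((\Pi_n\otimes\Pi_m)k)$. Then $B_{nm}\to B_{\infty\infty}$ as $\min(n,m)\to\infty$. By \eqref{eq:wick}, $\E[Z_{\alpha,n}Z_{\alpha,m}]=B_{nm}$. Thus $Z_{\alpha,n}$ is a Cauchy sequence, and $Z_\alpha$ exists.

Define $Z_{\alpha,n,T}$ like $Z_{\alpha,n}$, with $X_T$ in place of $X$. A slow Wick monomial of type $\alpha$ satisfies $\rho_{[\alpha]}\overline U=\int_0^1\wick{\prod_i\eta_T^{a_i,h_i}(s)}\,ds$. Hence \eqref{eq:wick} and \eqref{eq:kernel} give
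\begin{equation}\label{eq:approx}
\lim_{T\to\infty}\E\big(\rho_{[\alpha]}\overline U-Z_{\alpha,n,T}\big)^2=B_{\infty\infty}-2B_{\infty n}+B_{nn},
\end{equation}
which tends to zero as $n\to\infty$.

\emph{Step 2: the remaining covariances.} Let $U,U'$ be Wick monomials of the same degree, with weights $\theta,\theta'\ge1$. Suppose that both are slow, of types $\alpha$ and $\beta$. By \eqref{eq:wick}, $|t|\,\E[U_0U'_t]$ tends to $c_{\alpha\beta}$ as $t\to+\infty$ and to $c_{\beta\alpha}$ as $t\to-\infty$. Therefore $\rho_1^2\,\E[\overline U\,\overline{U'}]\to V_{\alpha\beta}$.

Suppose instead that at least one of them is fast. Then $\E[U_0U_t']$ is absolutely summable. Indeed, in degree one, the pair of indices is not long. In higher degrees we have $\theta+\theta'>2$, and each product in \eqref{eq:wick} either has a summable factor or is $\mathcal O(|t|^{-(\theta+\theta')/2})$. Thus $T\,\E[\overline U\,\overline{U'}]\to\sum_t\E[U_0U'_t]$. In particular, if $U$ is slow and $U'$ is fast, the covariance of $\rho_1\overline U$ and $\sqrt T\,\overline{U'}$ tends to zero.

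Only monomials of degree one are correlated with $X_T$. If $U_t=\eta^{(a)}_{t+h}$ and $D_a=1$, then $\sqrt T\,\overline U=\int_0^1\eta_T^{a,h}$. By \eqref{eq:kernel}, its covariance with $X_T^{(b)}(\phi)$ tends to $\int\!\int_0^1\phi(s)K_{ba}(t-s)\,dt\,ds$. With the scaling $\rho_1$, the limit is zero.

\emph{Step 3: contractions.} Let $U$ have degree $q\ge2$ and weight $\theta\ge1$. The kernel $k_T$ of $\sum_{t\le T}U_t$ is the symmetrization of $\sum_{t\le T}\bigotimes_i\eta^{(a_i)}_{t+h_i}$. For $1\le r<q$, the contraction $k_T\otimes_rk_T$ is an average, over permutations $\pi$ and $\sigma$, of tensors whose squared norms are at most
\begin{equation}\label{eq:cycle}
\sum_{t_1,\dots,t_4=1}^Tb_1(t_2-t_1)\,b_2(t_3-t_2)\,b_3(t_4-t_3)\,b_4(t_1-t_4).
\end{equation}
Up to fixed shifts and reflections in the arguments of the factors,
\[
b_1=b_3=\prod_{i\le r}|r_{a_{\pi(i)}a_{\sigma(i)}}|,\qquad
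b_2=\prod_{i>r}|r_{a_{\sigma(i)}a_{\sigma(i)}}|,\qquad
b_4=\prod_{i>r}|r_{a_{\pi(i)}a_{\pi(i)}}|.
\]
Let $u=\theta^{-1}\sum_{i\le r}D_{a_{\pi(i)}}$ and $v=\theta^{-1}\sum_{i\le r}D_{a_{\sigma(i)}}$, and set
\[
\vartheta_1=\vartheta_3=\frac{u+v}2,\qquad\vartheta_2=1-v,\qquad\vartheta_4=1-u,\qquad\frac1{p_i}=\frac{1+\vartheta_i}2.
\]
Then $0<\vartheta_i<1/p_i<1$, $\sum_i\vartheta_i=2$ and $\sum_i1/p_i=3$. By Young's convolution inequality, \eqref{eq:cycle} is at most $T\prod_i\|b_i1_{(-T,T)}\|_{\ell^{p_i}}$.

If $\theta=1$, all the pairs involved are long, so $b_i(t)\le C(1+|t|)^{-\vartheta_i}$. The $i$th norm is then $\mathcal O(T^{1/p_i-\vartheta_i})$, and \eqref{eq:cycle} is $\mathcal O(T^2)=o(T^2\log^2T)$.

If $\theta>1$, then $r_{ab}\in\ell^{\theta/D_{ab}}$ for every pair, so $b_i\in\ell^{1/\vartheta_i}$ by H\"older's inequality. Splitting at $|t|=n$ and using H\"older's inequality again, the $i$th norm is at most $C_n+(2T)^{1/p_i-\vartheta_i}\|b_i1_{|t|>n}\|_{\ell^{1/\vartheta_i}}$. As $n$ is arbitrary, it is $o(T^{1/p_i-\vartheta_i})$, and \eqref{eq:cycle} is $o(T^2)$. In both cases, $\rho_\theta\overline U$ satisfies the contraction condition of (F1).

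\emph{Step 4: conclusion.} By Steps 1--3 and (F1), any finitely many of the variables $X_T^{(a)}(\phi)$ and of the normalized averages of Wick monomials of weight at least one converge jointly to the stated Gaussian limits. The $Z_{\alpha,n,T}$ are polynomials in the former, with coefficients that depend continuously on the covariances. They therefore converge to $Z_{\alpha,n}$, jointly with the other variables.

Let $R,R'$ be fast functions of a common window $(\eta_t,\dots,\eta_{t+h})$, and let $R^{>Q}$ be the part of $R$ in the chaoses of order above $Q$. The largest canonical correlation $\psi(t)$ between the windows at times $0$ and $t$ is at most a constant times the largest absolute cross-covariance of their coordinates. Hence $\psi\in\ell^{Q_0}$ for $Q_0>1/\min_aD_a$. For $Q\ge Q_0$, (F2) gives
\[
\sum_t\big|\E[R_0^{>Q}(R'_t)^{>Q}]\big|\le\|R_0^{>Q}\|_2\,\|(R'_0)^{>Q}\|_2\sum_t\psi(t)^{Q_0}.
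\]
Thus, the covariance series converges absolutely, and $\sup_TT\,\E(\overline{R^{>Q}})^2\to0$ as $Q\to\infty$. The Gaussian limits of the truncations then converge in $L^2$, which defines $N[R]$. Letting $n,Q\to\infty$ and using \eqref{eq:approx} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:alg}]
Let $I=\{a:D_a<1\}$. For step functions $\phi_b$, $b\in I$, with compact support in $(2,\infty)$, set
\[
Y=\sum_{b\in I}X^{(b)}(\phi_b),\qquad\psi_a(s)=\sum_{b\in I}\int K_{ab}(t-s)\phi_b(t)\,dt,\quad s\in[0,1].
\]
The functions $\psi=(\psi_a)_{a\in I}$ form a linear subspace $\mathcal H$ of $C([0,1];\R^I)$.

We first show that $\mathcal H$ is dense. Let finite signed measures $(\nu_a)_{a\in I}$ on $[0,1]$ annihilate $\mathcal H$, and write $\nu_{a,n}=\int s^n\nu_a(ds)$. For every $b\in I$ and $t>2$,
\[
0=\sum_{a\in I}c_{ab}\int(t-s)^{-D_{ab}}\nu_a(ds)=\sum_{a\in I}\sum_{n\ge0}c_{ab}\binom{D_{ab}+n-1}{n}\nu_{a,n}\,t^{-D_{ab}-n}.
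\]
The series converges absolutely, and its exponents have no finite accumulation point. Letting $t\to\infty$ shows successively that the coefficient of each power of $t$ vanishes. For fixed $b$, the exponent $D_{ab}+n$ determines both $D_a$ and $n$, because $0<D_{ab}<1$. The binomial coefficients are positive. Hence
\[
\sum_{a:\,D_a=\theta}c_{ab}\nu_{a,n}=0\qquad\text{for all }\theta<1,\ b\in I,\ n\ge0.
\]
Multiply by $\nu_{b,n}$ and sum over the $b$ with $D_b=\theta$. Assumption \ref{ass:driver}(ii) gives $\nu_{a,n}=0$ for all $a$ and $n$. So every $\nu_a$ vanishes, and $\mathcal H$ is dense by the Hahn--Banach theorem.

Next, let $\partial$ be the Malliavin derivative in the direction $Y$. It obeys the product rule on variables with finite chaos expansions, and it maps the $q$th chaos continuously into the $(q-1)$th. Moreover, $\partial^q\wick{Y_1\cdots Y_q}=q!\prod_i\E[Y_iY]$. Therefore
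\[
\partial^{|\alpha|}Z_\alpha=|\alpha|!\lim_{n\to\infty}\int_0^1(\Pi_n\psi)^\alpha ds=|\alpha|!\int_0^1\psi^\alpha ds,
\]
and the higher derivatives of $Z_\alpha$ vanish. Let $P_m\ne0$ be the part of $P$ of degree $m$. The Leibniz formula gives
\begin{equation}\label{eq:top}
\partial^mP(Z)=m!\,P_m\Big(\Big(\int_0^1\psi^\alpha ds\Big)_{0<[\alpha]<1}\Big).
\end{equation}
The variable $P(Z)$ has no chaos components of order above $m$. Suppose that its $m$th component also vanishes. Then the right-hand side of \eqref{eq:top} is zero for all $\psi\in\mathcal H$. By density, it is zero for all continuous $\psi$, and by bounded convergence for all step functions $\psi$. This means that $P_m$ vanishes on the convex hull of $\{(y^\alpha)_{0<[\alpha]<1}:y\in\R^I\}$. The functions $1$ and $y^\alpha$ are linearly independent, so this convex hull lies in no affine hyperplane and has interior points. Hence $P_m=0$, a contradiction.

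In particular, no nonzero polynomial vanishes almost surely at $(Z_\alpha)_{0<[\alpha]<1}$, and this vector has a density by (F3). The remaining coordinates of $Z$ form an independent nondegenerate Gaussian vector.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:shift}]
Let $u\in\R^p\setminus\{0\}$, and let $\theta$ be the least $D_a$ with $u_a\ne0$. The autocovariance of $u^\top\xi_t$ is $(c+o(1))t^{-\theta}$, where $c=\sum u_au_bc_{ab}$, summed over $a,b\le p$ with $D_a=D_b=\theta$. By Assumption \ref{ass:driver}(ii), $c>0$. For $\theta=1$, this uses a principal submatrix of $V$. The autocovariance is thus not summable, so $u^\top\xi_0$ is not a linear combination of the coordinates of $\zeta_0$.

Consequently, every vector $(y,0)$ is orthogonal to the kernel of the covariance matrix of $\eta_0$ and lies in its range. There is then a linear combination $Y$ of the coordinates of $\eta_0$, depending linearly on $y$, with $\E[Y\eta_0]=(y,0)$. The Cameron--Martin formula gives
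\[
\E F(\xi_0+y,\zeta_0)=\E\big[F(\eta_0)e^{Y-\E[Y^2]/2}\big]=\sum_{q\ge0}\frac1{q!}\E\big[F(\eta_0)\,\wick{Y^q}\big].
\]
The $q$th term is a homogeneous polynomial in $y$, bounded by $\|F(\eta_0)\|_2(C|y|)^q/\sqrt{q!}$, so the sum is analytic. By \eqref{eq:wick}, a term $\wick{\eta_0^{(a_1)}\cdots\eta_0^{(a_q)}}$ of $F(\eta_0)$ contributes $y_{a_1}\cdots y_{a_q}$ if all $a_i\le p$, and zero otherwise. The claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:map}]
Near $(I_d,\Lambda)$, the matrix $B_0$ is positive definite, and $B_\tau B_0^{-1}$ has $d$ simple real eigenvalues. The two equations say that the $j$th row $g$ of $G$ is a left eigenvector for the $j$th largest eigenvalue, and that $gB_0g^\Hh=1$. This eigenvector has a nonzero $j$th coordinate. Simple eigenvalues and their eigenvectors, normalized in that coordinate, depend analytically on the matrix. This gives existence, uniqueness and analyticity.

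The derivative $U=\cL(E_0,E_\tau)$ has a real diagonal. Differentiating the two equations shows that $U+U^\Hh+E_0=0$ and that $U\Lambda+\Lambda U^\Hh+E_\tau$ is diagonal. Eliminating $U^\Hh$ gives the formulas.

For \eqref{eq:S}, expand the product in the definition of $\hat S_s$. By stationarity and square integrability, the boundary terms and the change of divisor contribute $\Op(1/T)$. The covariances of $\eta$ tend to zero, so $\eta$ is mixing. The ergodic theorem now gives $\hat S_s\to S_s$, and the claim on $\hat G$ follows from uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first check that $\tilde\eta$ satisfies Assumption \ref{ass:driver}. A time shift of $\zeta$ affects neither summability nor the limits $c_{ab}$. For $a\le p$, the covariance of $\xi_\tau^{(a)}-\xi_0^{(a)}$ with $\eta_t^{(b)}$ is $r_{ab}(t-\tau)-r_{ab}(t)$. It is summable in all cases, and it is $\mathcal O(|t|^{-1-\delta})$ if $(a,b)$ is long. So the long pairs that contain an increment have limit zero, and the covariances between increments are summable. Condition (ii) concerns only $\xi$.

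Both $z_t$ and $\He(z_tz_{t+s}^\Hh)$, $s\in\{0,\tau\}$, are square-integrable functions of $\tilde\eta_t$. Shifting $\xi_0$ by $y$, with $\tilde\zeta_0$ fixed, also shifts $\xi_\tau$ by $y$. Lemma \ref{lma:shift} therefore gives
\[
z_t=\sum_{\alpha\in\cA}m_\alpha\wick{\xi_t^\alpha}+R'_t,\qquad
\He(z_tz_{t+s}^\Hh)=S_s+\sum_{\alpha\in\cA}M_{s,\alpha}\wick{\xi_t^\alpha}+R_t^{(s)},
\]
where $R'$ and $R^{(s)}$ are fast and $\cL(R^{(0)},R^{(\tau)})=R$. By Proposition \ref{pro:joint}, $\overline z=m(\overline W)+\Op(T^{-1/2})$ and $\overline W=o_p(1)$. Thus \eqref{eq:S} becomes
\begin{equation}\label{eq:Sexp}
\hat S_s=S_s(\overline W)+\overline{R^{(s)}}+o_p(T^{-1/2}).
\end{equation}
Since $\cG$ is continuously differentiable, $\hat G=G(\overline W)+\overline R+o_p(T^{-1/2})$. Part (a) follows from Proposition \ref{pro:joint}.

In the same way,
\[
\Phi(\hat G)=\Phi(G(\overline W))+\Phi'(I_d)\overline R+o_p(T^{-1/2}).
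\]
As $\overline W=\Op(T^{-c})$ for some $c>0$, we may replace $\Phi\circ G$ by a Taylor polynomial of sufficiently high order. A monomial of weight $\theta'$ in $\overline W$ is $\Op(T^{-\theta'/2}\log^CT)$, and is thus $o_p(T^{-1/2})$ if $\theta'>1$. A monomial of weight $\theta'\le1$ is of one of two kinds. It may be a single variable $\overline W_\alpha$ with $[\alpha]=1$, which converges to $Z_\alpha$ after scaling by $\sqrt{T/\log T}$. Otherwise, all of its variables have weight below one, and after scaling by $T^{\theta'/2}$ it converges to the same monomial in $Z$. All these convergences hold jointly with $\sqrt T\,\overline R\tod N$. Keeping the largest terms gives the three cases of \eqref{eq:cases}, which proves (b).

For (c), note that $\Upsilon_\Phi$ has a finite chaos expansion. By (F3), it suffices to show that it is not constant. In the first two cases of \eqref{eq:cases}, this holds because $Z$ has a density. In the third case, if $P_\Phi\ne0$, then every term of $P_\Phi$ is a product of at least two variables of weight below one. By Proposition \ref{pro:alg}, $P_\Phi(Z)$ has a nonzero chaos component of order at least two. The first chaos variable $\Phi'(I_d)N$ cannot cancel it. If $P_\Phi=0$, then $\Upsilon_\Phi=\Phi'(I_d)N$ is centered, and it is constant only if it vanishes.
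\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Comparing the entries $(j,k)$ and $(k,j)$ shows that, for Hermitian arguments, $\cL(E_0,E_\tau)=0$ if and only if $E_0=0$ and $E_\tau$ is diagonal. Let $\Delta$ be the diagonal part of $\hat S_\tau$. By \eqref{eq:Sexp} and the choice of $\theta$, both $\hat S_0-I_d$ and $\hat S_\tau-\Delta$ are $\Op(T^{-\theta/2})$. Moreover, $\Delta\to\Lambda$ in probability, and $\cG(I_d,\Delta)=I_d$. Expanding $\cG$ around $(I_d,\Delta)$ gives
\[
\hat G-I_d=\cL(\hat S_0-I_d,\hat S_\tau-\Lambda)+o_p(T^{-\theta/2}).
\]
The convergence follows from \eqref{eq:Sexp} and Proposition \ref{pro:joint}. As a polynomial in $Z$, the limit has the linear part $\sum_{[\alpha]=\theta}L_\alpha Z_\alpha$, and its quadratic part has the diagonal entries $|b_j|^2/2$. At least one of the two parts is a nonzero polynomial. Since $Z$ has a density, the limit is almost surely nonzero.
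\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We encode $P$ in a graph and use the classical perturbation series for an eigenvector. Start with the vertices $1$ and $2$. For each term $c\,w_{\alpha_1}\cdots w_{\alpha_n}$ of $P$ with $n\ge2$, add a directed path from $1$ to $2$ through $n-1$ new vertices. Label its edges by $cw_{\alpha_1},w_{\alpha_2},\dots,w_{\alpha_n}$. If $P$ has a linear part, add the edge $1\to2$ with this part as its label. Number the vertices $1,\dots,d$, and take $1/8=\lambda_1>\dots>\lambda_d>0$. For each edge $l\to k$, set
\[
E_{lk}(w)=\frac{\lambda_k-\lambda_1}{\lambda_1}\times(\text{label of the edge}),\qquad E_{kl}(w)=E_{lk}(w)^*,
\]
and let all the other entries be zero. Then $E(w)$ is Hermitian and linear in $w\in\R^\cA$.

Consider the map $F(\xi_0)\mapsto(F_\beta)_{\beta\in\cA\cup\{0\}}$ of Lemma \ref{lma:shift}, for real-valued $F$. It is continuous on $L^2$, and it is onto because $\wick{\xi_0^\beta}$ is sent to the $\beta$th unit vector. The target is finite-dimensional, so the map is still onto when restricted to the dense subspace of bounded functions. Hence there is a bounded $\chi:\R^p\to\R^\cA$ such that
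\[
\E\chi_\alpha(\xi_0+y)=y^\alpha+(\text{terms of weight above one}),\qquad\alpha\in\cA.
\]
Choose the $\lambda_k$ so close to $\lambda_1$ that $I_d+2E(\chi(y))$ is positive definite for all $y$.

Let $\zeta_t=(u_t,v_t)$, where $\xi$, $u$ and $v$ are independent. The $v_t$ are i.i.d.\ standard Gaussian vectors in $\R^d$. The $d$ coordinates of $u$ are independent Gaussian moving averages $e_t\cos\varphi_k+e_{t+\tau}\sin\varphi_k$ of standard white noises, where $\cos\varphi_k\sin\varphi_k=2\lambda_k$. Define
\[
z_t=\frac1{\sqrt2}\Big(u_t+\big(I_d+2E(\chi(\xi_t))\big)^{1/2}v_t\Big).
\]
This process has all moments. If $\xi$ is shifted by $y$, its mean is zero, its covariance matrix is $I_d+E(\E\chi(\xi_0+y))$, and its autocovariance matrix at lag $\tau$ is $\Lambda$. Thus Definition \ref{def:model} and Assumption \ref{ass:reg} are satisfied, with
\[
m(w)=0,\qquad S_0(w)=I_d+E(w),\qquad S_\tau(w)=\Lambda.
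\]

Let $g=g(w)$ be the first row of $G(w)$, and let $\lambda=\lambda(w)$ be its eigenvalue. Then $g_1(0)=1$ and $\lambda(0)=\lambda_1$. The equation $g\Lambda=\lambda g(I_d+E)$ gives
\[
g_k=\sum_lg_lQ_{lk},\qquad Q_{lk}=\frac{\lambda E_{lk}}{\lambda_k-\lambda},\qquad k\ne1.
\]
For small $w$, iteration gives the convergent series $g_2=g_1\sum Q_{l_0l_1}\cdots Q_{l_{n-1}l_n}$. The sum is over the walks from $l_0=1$ to $l_n=2$ in the undirected graph that do not return to $1$. Inner vertices have only two neighbors, so such a walk uses every edge of the path on which it starts. The labels along this path have total weight $\theta$, and any further step adds weight. On an edge $l\to k$, the factor $Q_{lk}$ is the label times an analytic function that equals one at $w=0$. The part of $g_2$ of least weight is therefore the sum, over the paths, of the products of their labels. This sum is $P$. The last claim follows from Theorem \ref{thm:main}.
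\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
Write $E_s=\hat S_s-S_s$. All the convergences below hold jointly, by Proposition \ref{pro:joint}.

\emph{Step 1: sample moments.} By Lemma \ref{lma:shift}, $\overline{z^{(j)}}=\Op(1/\rho_{\kappa_j})$, and $\rho_{\kappa_j}\overline{z^{(j)}}\tod Z[g_j]$ if $\kappa_j\le1$.

Let $j\ne k$ and $h,h'\in\{0,\tau\}$. By independence, $z^{(j)}_{t+h}(z^{(k)}_{t+h'})^*$ is centered and square integrable. Expand each factor in the coordinates of its own group. A product of Wick monomials from independent groups is again a Wick monomial, and the weights add. Such a product is fast if it contains a coordinate of $\zeta$. Hence $z^{(j)}_{t+h}(z^{(k)}_{t+h'})^*$ is a fast process plus a finite combination of slow Wick monomials of weight at least $\kappa_j+\kappa_k$. Those of weight exactly $\kappa_j+\kappa_k$ have the coefficients of $g_jg_k^*$, whatever the lags are.

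The product of the two sample means is $\Op(1/(\rho_{\kappa_j}\rho_{\kappa_k}))$. This is $o_p(1/\rho_{jk})$ if $\kappa_j+\kappa_k\ge1$. Otherwise, $\rho_{jk}=\rho_{\kappa_j}\rho_{\kappa_k}$. By \eqref{eq:S}, for $\kappa_j+\kappa_k\le1$ and for both $s=0$ and $s=\tau$,
\[
\rho_{jk}[E_s]_{jk}\tod Z[g_jg_k^*]-Z[g_j]Z[g_k]^*\,1\{\kappa_j+\kappa_k<1\}.
\]
If $\kappa_j+\kappa_k>1$, the products above, and hence $\Psi_{jk}$, are fast. In all cases,
\begin{equation}\label{eq:lin}
[E_s]_{jk}=\Op(1/\rho_{jk}),\qquad\rho_{jk}\,\cL(E_0,E_\tau)_{jk}\tod\Upsilon_{jk}.
\end{equation}

If $\E|z_0^{(j)}|^4<\infty$, Lemma \ref{lma:shift} also gives $\rho_{\tilde\kappa_j}\big(\overline{|z^{(j)}|^2}-1\big)\tod\Xi_j$. For $\kappa_j<1$, we have $T^{\kappa_j}|\overline{z^{(j)}}|^2\tod|Z[g_j]|^2$. For $\kappa_j\ge1$, the squared mean is $\Op(\log T/T)$. Hence \eqref{eq:S} gives $-\frac12\rho_{jj}[E_0]_{jj}\tod\Upsilon_{jj}$.

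\emph{Step 2: comparison of the rates.} We claim that
\begin{equation}\label{eq:triangle}
\rho_{jk}=o(\rho_{jl}\rho_{lk})\quad\text{for distinct }j,k,l,\qquad\rho_{jj}=o(\rho_{jk}^2)\quad\text{for }j\ne k.
\end{equation}
If both $\kappa_j+\kappa_l$ and $\kappa_l+\kappa_k$ are below one, then $\rho_{jl}\rho_{lk}=T^{\kappa_l}T^{(\kappa_j+\kappa_k)/2}\ge T^{\kappa_l}\rho_{jk}$. Otherwise, $\rho_{jl}\rho_{lk}\ge T^{1/2+c}$ for some $c>0$ and large $T$. The second relation follows from $\rho_{jk}^2\ge\min(T^{\kappa_j+\kappa_k},T/\log T)$ and $\rho_{jj}\le\min(T^{\kappa_j},\sqrt T)$.

\emph{Step 3: entrywise linearization.} By Lemma \ref{lma:map}, $\hat G\to I_d$ in probability. Write the $j$th row of $\hat G$ as $\hat G_{jj}v$, where $v_j=1$. Let $\hat\lambda_j=\lambda_j+o_p(1)$ be its eigenvalue, and set $B=\hat S_\tau-\hat\lambda_j\hat S_0$. Then $vB=0$, so
\[
v_kB_{kk}=-B_{jk}-\sum_{l\ne j,k}v_lB_{lk},\qquad k\ne j.
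\]
Here $B_{kk}\to\lambda_k-\lambda_j\ne0$ in probability, and $B_{lk}=\Op(1/\rho_{lk})$ for $l\ne k$. By \eqref{eq:triangle}, $M=\max_{k\ne j}\rho_{jk}|v_k|$ satisfies $M\le\Op(1)+o_p(1)M$. Thus $M=\Op(1)$, the sum over $l$ is $o_p(1/\rho_{jk})$, and
\[
\hat G_{jk}=\cL(E_0,E_\tau)_{jk}+o_p(1/\rho_{jk}).
\]
Furthermore, $\hat G_{jj}^{-2}=v\hat S_0v^\Hh=1+[E_0]_{jj}+\Op(\max_{k\ne j}\rho_{jk}^{-2})$. Under the fourth moment condition, \eqref{eq:triangle} gives $\hat G_{jj}-1=-\frac12[E_0]_{jj}+o_p(1/\rho_{jj})$. Together with Step 1, this proves the convergence.

\emph{Step 4: absence of atoms.} We have $2(1-\lambda_j)=\E|z_\tau^{(j)}-z_0^{(j)}|^2>0$, since a mixing process with unit variance is not periodic. If $\rho_{jk}=o(\sqrt T)$, then $\Upsilon_{jk}$ is therefore a non-constant polynomial in $Z$. It has no atoms, by Proposition \ref{pro:alg}.

Finally, let $j\ne k$ and $\kappa_j+\kappa_k>1$, and let $\varphi_j,\varphi_k$ be the spectral densities. By independence, $(\lambda_j-\lambda_k)^2\,\E|\Upsilon_{jk}|^2$ is the limit of
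\[
\iint_{[-\pi,\pi]^2}\frac1T\Big|\sum_{t=1}^Te^{it(\omega-\omega')}\Big|^2\,\Big|\lambda_j-\frac{e^{i\tau\omega}+e^{-i\tau\omega'}}2\Big|^2\varphi_j(\omega)\varphi_k(\omega')\,d\omega\,d\omega'.
\]
Replace both densities by their minima with one. Since Fej\'er means converge in $L^2$, the limit is at least
\[
2\pi\int_{-\pi}^\pi(\lambda_j-\cos\tau\omega)^2\min(\varphi_j(\omega),1)\min(\varphi_k(\omega),1)\,d\omega>0.
\]
Thus, the centered Gaussian variable $\Upsilon_{jk}$ is not constant, and it has no atoms.
\end{proof}

\end{document}
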